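\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\KL}[2]{\operatorname{KL}(#1\,\|\,#2)}

\title{Round-Independent Approximation Algorithms for the Optimal Decision Tree and Adaptive Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \textsc{Optimal Decision Tree} problem, one of $n$ hypotheses is hidden and has to be identified by tests of small total cost. We consider the version in which tests are run in batches and only $r$ batches are allowed, where $r$ is part of the input. Algorithms with few rounds are usually measured against the fully adaptive optimum, which forces ratios of roughly $n^{1/r}$. We compete with the best $r$-round tree instead.

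We give deterministic polynomial-time algorithms that use no extra round and whose approximation ratios are bounded independently of $r$. For the worst-case cost the ratio is $\cO(\log n)$, which is optimal for every $r$ unless $\mathrm{P}=\mathrm{NP}$. For the average-case cost it is $\cO(\log n\log\log n)$, provided that either the weights or the test costs are polynomially bounded. Thus the whole trade-off between rounds and cost of a given instance can be approximated almost as well as its two endpoints. The main tool is a family of linear inequalities on pairs of hypotheses, combined with an entropy potential that prevents rounding errors from accumulating over the rounds. The results extend to \textsc{Adaptive Set Cover}.
\end{abstract}

\section{Introduction}

In the \textsc{Optimal Decision Tree} (ODT) problem we know a set of $n$ hypotheses, and for each test we know its cost and its response under every hypothesis. We want the cheapest strategy that identifies the hidden hypothesis. The classical model lets the strategy wait for each response before choosing the next test. When a response takes days to arrive, tests are instead run in batches, and a deadline limits the number of batches to some $r$. This limit can change the optimum drastically. Searching a sorted list takes about $\log_2 n$ comparisons without it, and $\Theta(n^{1/r})$ comparisons for constant $r$.

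Logarithmic approximations are known at both ends of the range. For $r=1$ the problem is \textsc{Test Cover}, a special case of \textsc{Set Cover}. For large $r$ one can use the recent algorithm of Szyfelbein~\cite{Szy}, which repeatedly buys a subfamily of tests that shrinks the candidate set by a constant factor. Each subfamily can be run as one batch, so $3.65\log_2 n$ rounds suffice. Between the two ends, shrinking the candidate set is not enough. A batch is useful only if each of its outcomes can be finished cheaply in the remaining rounds, and deciding this is an instance of the same problem.

We show that there is no hard region between the two ends. Given an instance and any $r$, we find in polynomial time an $r$-round tree whose worst-case cost is within $96(\ln n+1)$ of the best $r$-round tree. For the average-case cost we obtain the ratio $\cO(\log n\log\log n)$ whenever the weights or the costs are polynomially bounded. This includes the setting of~\cite{Szy}, with uniform weights and arbitrary costs. Neither these bounds nor the exponent of the running time depend on $r$, and our trees never err.

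The difficulty is the following. A natural relaxation assigns a fractional batch to every hypothesis and round. When we round it, the hypotheses that remain possible disagree slightly about the next batch, and we have to follow some of them. Those that we did not follow may then disagree more. A union bound over the rounds loses a factor of $r$. We avoid this loss by following a carefully chosen \emph{distribution} on the remaining hypotheses. It is a stationary point of a potential with three terms: entropy, the fraction of pairs that the relaxation has already separated, and fractional cost. One linear inequality, \eqref{P2} below, shows that a good batch keeps this potential from increasing. A single entropy budget of $\cO(\log n)$ then pays for all rounds together.

For the average case, hypotheses that are cheap in the optimum must not pay for expensive ones. We therefore run the same procedure in phases with growing spending caps. Each phase repeats the past of a typical cheap hypothesis. Its error then depends only on the information gained in that phase and the next, and these errors telescope.

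\subsection{Related Work}

\paragraph*{Optimal Decision Tree}
Without a limit on rounds, the problem is NP-hard~\cite{HR} and has $\cO(\log n)$-approximations for arbitrary costs and weights~\cite{GNR,ZN}, also for both criteria at once~\cite{CLS}. This is optimal in general~\cite{LN,CPR}. With uniform weights, unit costs and boundedly many responses, the greedy algorithm does slightly better~\cite{LLM}. Measuring progress by separated pairs of hypotheses is a standard idea~\cite{AH,CPR}. Our starting point is its use for whole subfamilies of tests in~\cite{Szy}. For $r=1$ and binary unit-cost tests, the ratio $1+\ln n$ is known~\cite{BDK}.

\paragraph*{Limited Adaptivity}
Agarwal, Assadi and Khanna~\cite{AAK} and Ghuge, Gupta and Nagarajan~\cite{GGN} bound the gap between $r$-round and fully adaptive strategies for stochastic covering; see also~\cite{TGN}. The closest result is in~\cite{GGN}. Applied to ODT, it gives expected cost $\cO(r\,n^{1/r}\log n)$ times the fully adaptive optimum. There, a round is an ordering of tests with a stopping rule, and the version with true batches is allowed to fail with small probability. Chen and Krause~\cite{CK} compare with the best strategy of a given batch size, and their approximation factor multiplies the number of rounds. We know of no published polylogarithmic approximation of the best $r$-round tree that covers all $r$.

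\paragraph*{Covering and Rounding}
For multi-stage stochastic covering, Srinivasan~\cite{Sri} obtained ratios independent of the number of stages. In that model information arrives regardless of what is bought, whereas here the purchases determine what is learned. We use several standard tools: the round-or-cut method~\cite{CFLP}, conditional expectations~\cite{Rag}, entropy regularization as in multiplicative weights~\cite{AHK}, and the ``be the leader'' device of including the next loss in the objective~\cite{KV}.

\section{Problem Setup}

The input contains a set $\cH$ of $n$ \emph{hypotheses} with positive integer weights $w(h)$, a set $\cT$ of $m$ \emph{tests} with positive integer costs $c(t)$, and a number of rounds $r$. The response of test $t$ under hypothesis $h$ is $t(h)$. We put $p(h)=w(h)/w(\cH)$ and $p_{\min}=\min_h p(h)$.

An \emph{$r$-round tree} $D$ has all its leaves at depth $r$. Each node $v$ has a non-empty set $\cH_v$ of candidates, equal to $\cH$ at the root. Each internal node has a \emph{batch} $\cF_v\subseteq\cT$, possibly empty, and its children partition $\cH_v$ according to the responses to $\cF_v$. Batches at depth $i-1$ form \emph{round} $i$. Let $\cost(D,h)$ be the total cost of the batches on the path of $h$. The two objectives are
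\[
\cost^W(D)=\max_{h\in\cH}\cost(D,h)
\qquad\text{and}\qquad
\cost^A(D)=\sum_{h\in\cH}w(h)\cdot\cost(D,h).
\]
Repeated tests and empty batches can be skipped, so we may assume $r\le m$.

We solve a slightly more general problem, which we call \textsc{Adaptive Hitting Set}. A \emph{demand} is a pair $e=(h_e,S_e)$ with $h_e\in\cH$ and $\emptyset\ne S_e\subseteq\cT$. We are given a non-empty set of demands. A tree is \emph{feasible} if, for each demand $e$, it performs a test from $S_e$ on the path of $h_e$. The optimal costs of feasible $r$-round trees are $\OPT_r^W$ and $\OPT_r^A$. ODT is the case with one demand $(h,\{t: t(h)\ne t(h')\})$ for every ordered pair $h\ne h'$.

An \emph{item} is either a demand or a pair $(h,\emptyset)$, and we identify the latter with $h$. Let $N$ be the number of items, so that $N\le n^2$ for ODT. The \emph{cell} $E_v$ of a node $v$ consists of the items $e$ such that $h_e\in\cH_v$ and no proper ancestor of $v$ performs a test from $S_e$. Thus $\cH_v\subseteq E_v$, and a tree is feasible exactly when no cell of a leaf contains a demand.

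A test $t$ \emph{separates} items $e,e'$ if $t(h_e)\neq t(h_{e'})$ or $t\in S_e\cup S_{e'}$. We allow $e=e'$. For a distribution $\rho$ on items, $\sep_t(\rho)$ is the probability that $t$ separates two independent samples from $\rho$. We extend functions of items to distributions by taking expectations over independent samples, and we identify an item with its point mass. For a positive measure $\mu$ of total mass at most $1$, let
\[
\KL{\rho}{\mu}=\sum_e\rho(e)\ln\frac{\rho(e)}{\mu(e)}.
\]
This quantity is convex in $\rho$ and lies between $0$ and $\max_e\ln(1/\mu(e))$.

We use the round-or-cut method in the following form.

\begin{lemma}\label{lem:roc}
Let $Q$ be the convex hull of a finite set of rational vectors of encoding length at most $\varphi$. Suppose that a routine, given a rational vector, returns either a tree or a linear inequality of encoding length at most $\varphi$ that is valid for $Q$ and violated by the vector. Then with $\operatorname{poly}(\varphi)$ time and calls to the routine we either obtain a tree or learn that $Q=\emptyset$.
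\end{lemma}
\begin{proof}
Until it returns a tree, the routine behaves as a separation oracle for $Q$. The ellipsoid method~\cite[Theorem 6.4.1]{GLS} then either concludes that $Q=\emptyset$ or finds a point of $Q$. On such a point the routine must return a tree.
\end{proof}

In both applications, $Q$ depends on an integer budget and is non-empty when the budget is at least the optimum. Binary search yields a budget for which we obtain a tree, while the preceding integer is zero or has $Q=\emptyset$. That budget is at most the optimum.

\section{The algorithm}\label{sec:alg}

\subsection{Profiles of trees}

We will also need trees that occupy only the rounds $s+1,\dots,r$. The root of such a tree has depth $s$, and its cell contains all items. Fix such a tree, not necessarily feasible, and a number $\theta>0$. Its \emph{$\theta$-truncation} behaves in the same way, except that it stops testing for good when the next batch would bring its total cost above $\theta$. The \emph{$\theta$-profile} $(x,d,z)$ of the tree is defined as follows.
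\begin{itemize}
\item $x_i(e,t)=1$ if the truncation performs $t$ in round $i$ on $h_e$, and $x_i(e,t)=0$ otherwise.
\item $d_i(e,e')=0$ if some cell of depth $i$ of the truncation contains both $e$ and $e'$, and $d_i(e,e')=1$ otherwise.
\item $z_i(e)=\min\{1,C/\theta\}$, where $C$ is the cost that the original tree pays on $h_e$ up to and including round $i$.
\end{itemize}
A \emph{fractional profile} is a rational vector $(x,d,z)$ with entries in $[0,1]$ such that each $d_i$ is symmetric, $d_s=0$, $z_s=0$, $x_i(e,t)=0$ whenever $c(t)>\theta$, and
\begin{equation}\label{P1}\tag{P1}
\sum_t c(t)\,x_i(e,t)\le\theta\cdot\bigl(z_i(e)-z_{i-1}(e)\bigr)\qquad\text{for all $e$ and $s<i\le r$.}
\end{equation}
The profile of a tree has all these properties. For distributions $\rho,\nu$ on items, define
\[
\Delta_i(\rho,\nu)=2d_{i-1}(\rho,\nu)-d_{i-1}(\nu,\nu).
\]
Informally, this is the error that $\rho$ suffers if we follow $\nu$ in round $i$. For fixed distributions, the next two inequalities are linear in $(x,d,z)$.

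\begin{lemma}\label{lem:valid}
The profile of every tree satisfies, for all $s<i\le r$ and all distributions $\rho,\rho',\nu$,
\begin{align}
d_i(\rho,\rho)&\le\Delta_i(\rho,\nu)+2\sum_t x_i(\nu,t)\sep_t(\rho),\label{P2}\tag{P2}\\
z_i(\rho)-z_i(\rho')&\le\Delta_i(\rho,\nu)+\Delta_i(\rho',\nu).\label{P3}\tag{P3}
\end{align}
\end{lemma}
\begin{proof}
Let $v$ range over the nodes of depth $i-1$ of the truncation. Put $a_v=\rho(E_v)$, $b_v=\nu(E_v)$ and $\varepsilon_v=\sum_{t\in\cF_v}\sep_t(\rho)$. The cells are disjoint, so
\begin{equation}\label{eq:delta}
\Delta_i(\rho,\nu)=1-2\sum_v a_vb_v+\sum_v b_v^2 .
\end{equation}

Fix $v$. Take all items $e$ with $S_e\cap\cF_v=\emptyset$, inside or outside $E_v$, and group them into classes $P$ by their responses to $\cF_v$. Two samples from $\rho$ fall in a common class with probability at least $1-\varepsilon_v$. Since $\sum_P\rho(P)^2\le\max_P\rho(P)$, some class has $\rho(P)\ge1-\varepsilon_v$. The set $E_v\cap P$ is either empty or the cell of a child of $v$, and its $\rho$-mass $\alpha_v$ is at least $a_v-\varepsilon_v$. Therefore
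\[
1-d_i(\rho,\rho)\ge\sum_v\alpha_v^2\ge\sum_v\bigl(2\alpha_vb_v-b_v^2\bigr)\ge1-\Delta_i(\rho,\nu)-2\sum_v b_v\varepsilon_v .
\]
As $\sum_v b_v\varepsilon_v\le\sum_t x_i(\nu,t)\sep_t(\rho)$, this proves \eqref{P2}.

By linearity it suffices to prove \eqref{P3} for point masses $e,e'$. By \eqref{eq:delta}, we have $\Delta_i(e,\nu)\ge(1-b_v)^2$ if $e\in E_v$, and $\Delta_i(e,\nu)\ge1$ if $e$ lies in no cell. In particular the right-hand side of \eqref{P3} is non-negative. Suppose that $e,e'$ share a cell. Then they were either truncated together, or they reach the same node of depth $i-1$ of the original tree. In both cases $z_i(e)=z_i(e')$.

If they do not share a cell, the right-hand side is at least $1$. This is immediate when one of them lies in no cell. When they lie in different cells, of $\nu$-masses $b$ and $b'$, the right-hand side is at least $(1-b)^2+b^2+(1-b')^2+b'^2\ge1$.
\end{proof}

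\subsection{Following a fractional profile}

We need two subroutines, which are proved in Section~\ref{sec:batch}. The first selects the distribution to follow. The second turns a fractional batch into a real one. All their inputs are rational.

\begin{lemma}\label{lem:stat}
Let $Z$ be a set of items and $\mu$ a positive measure on $Z$ of mass at most $1$. Let $d\colon Z^2\to[0,1]$ be symmetric, $z\colon Z\to[0,1]$, $L\ge1$ and $0<\eta<1$. In time polynomial in $L$, $1/\eta$ and the input size, we can find rational distributions $\nu$ and $\pi>0$ on $Z$ such that every distribution $\rho$ on $Z$ satisfies
\begin{multline*}
\KL{\rho}{\pi}-\KL{\rho}{\mu}+L\bigl(2d(\rho,\nu)-d(\nu,\nu)\bigr)-\tfrac L2z(\rho)\\
\le-\KL{\nu}{\mu}+L\,d(\nu,\nu)-\tfrac L2z(\nu)+\eta .
\end{multline*}
The polynomial bound on the encoding length of $\nu$ does not depend on $d$ or $z$.
\end{lemma}

\begin{lemma}\label{lem:batch}
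Let $\pi$ be a positive distribution on a set $Z$ of items. Let $y,\hat c\in\mathbb{Q}_{\ge0}^{\cT}$, with $\hat c(t)\le1$ whenever $y_t>0$, and put $Y=\sum_t\hat c(t)y_t$. In deterministic polynomial time we can find $\cF\subseteq\cT$ such that:
\begin{enumerate}
\item[(a)] $\hat c(\cF)\ln2\le Y+\ln2$;
\item[(b)] every distribution $\rho$ on $Z$ with $\sep_t(\rho)=0$ for all $t\in\cF$ satisfies
\[
\sum_t y_t\sep_t(\rho)+\hat c(\cF)\ln2\le2\KL{\rho}{\pi}+2Y .
\]
\end{enumerate}
\end{lemma}

The procedure \textsc{Follow} starts at a node $v_0$ of depth $s$ of the tree under construction. It receives a fractional $\theta$-profile for rounds $s+1,\dots,r$, a positive measure $\mu$ on $E_{v_0}$ of mass at most $1$, and a parameter $L\ge1$. Let $\eta=1/(2r)$. At a node $v$ of depth $i-1<r$ it acts as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:stat} to $Z=E_v$, the restriction of $\mu$ to $E_v$, $d=d_{i-1}$ and $z=z_i$. Call the results $\nu_v$ and $\pi_v$.
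\item Apply Lemma~\ref{lem:batch} to $\pi_v$, with $y_t=4L\cdot x_i(\nu_v,t)$ and $\hat c=c/(8\theta)$. Use the result as the batch $\cF_v$.
\item Continue at every child of $v$.
\end{enumerate}
Note that Step 1 uses $z_i$, which already includes the cost of the coming round.

\begin{theorem}\label{thm:follow}
Suppose that the fractional profile satisfies \eqref{P2}. Let $v$ be a node of depth $i-1$ processed by \textsc{Follow}, and let $v'$ be a child of $v$. Let $\sigma$ be the total cost of the batches on the path from $v_0$ to $v$, both included. Then
\begin{align}
L\,\Delta_i(\rho,\nu_v)+\frac{\sigma}{24\theta}&\le\KL{\rho}{\mu}+\tfrac L2z_i(\rho)+1&&\text{for all $\rho$ on $E_v$,}\label{F1}\tag{F1}\\
L\,d_i(\rho,\rho)+\frac{\sigma}{24\theta}&\le\KL{\rho}{\mu}+\tfrac L2z_i(\rho)+\tfrac12&&\text{for all $\rho$ on $E_{v'}$.}\label{F2}\tag{F2}
\end{align}
\end{theorem}
\begin{proof}
We prove \eqref{F2} by induction on the depth, with $(i-s)\eta\le\frac12$ in place of $\frac12$. The corresponding statement for $v_0$ itself, with $i=s$ and $\sigma=0$, reads $0\le\KL{\rho}{\mu}$.

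Write $\nu=\nu_v$, $\pi=\pi_v$, $\sigma_0=\sigma-c(\cF_v)$ and $\zeta=\frac L2(z_i(\nu)-z_{i-1}(\nu))$. The induction hypothesis at $v$, applied to the distribution $\nu$, gives
\[
-\KL{\nu}{\mu}+L\,d_{i-1}(\nu,\nu)-\tfrac L2z_i(\nu)\le-\zeta-\frac{\sigma_0}{24\theta}+(i-1-s)\eta .
\]
Together with Lemma~\ref{lem:stat}, this shows that every $\rho$ on $E_v$ satisfies
\begin{equation}\label{eq:step}
\KL{\rho}{\pi}+\zeta+L\,\Delta_i(\rho,\nu)+\frac{\sigma_0}{24\theta}\le\KL{\rho}{\mu}+\tfrac L2z_i(\rho)+(i-s)\eta .
\end{equation}
The first two terms on the left will pay for the new batch. By \eqref{P1}, in Step 2 we have $0\le Y\le\zeta$. Moreover $\frac12\hat c(\cF_v)\ln2\ge c(\cF_v)/(24\theta)$. Lemma~\ref{lem:batch}(a) therefore gives $c(\cF_v)/(24\theta)\le\zeta+\frac12$, and \eqref{F1} follows from \eqref{eq:step}.

If $\rho$ is supported on $E_{v'}$, then Lemma~\ref{lem:batch}(b) applies. Dividing it by $2$, we get
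\[
2L\sum_t x_i(\nu,t)\sep_t(\rho)+\frac{c(\cF_v)}{24\theta}\le\KL{\rho}{\pi}+\zeta .
\]
Substituting this into \eqref{eq:step} and applying \eqref{P2} completes the induction.
\end{proof}

We never need to verify \eqref{P2} for all distributions. \textsc{Follow} can be run on any fractional profile. For a given $v$ and $\rho$, the proof uses at most $r$ instances of \eqref{P2}: the one for $(\rho,\nu_v)$, and those for $(\nu_{u'},\nu_u)$ where $u'$ is the child of $u$ on the path from $v_0$ to $v$. These can be checked after the tree is built.

\section{Finding a Good Batch}\label{sec:batch}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
We increase the potential
\[
\Psi(\nu)=-\KL{\nu}{\mu}+L\,d(\nu,\nu)-\tfrac L2z(\nu)
\]
by local steps, starting from the uniform distribution. We do not need $\Psi$ to be concave. Given the current $\nu$, put
\[
G(e)=L\bigl(2d(e,\nu)-d(\nu,\nu)\bigr)-\tfrac L2z(e),\qquad
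\Lambda=\ln\sum_{e\in Z}\mu(e)\exp(G(e)).
\]
Round the distribution $\mu\exp(G-\Lambda)$ to a rational distribution $\pi$ such that, for all $e\in Z$,
\begin{equation}\label{eq:gibbs}
\Bigl|\ln\frac{\mu(e)}{\pi(e)}+G(e)-\Lambda\Bigr|\le\frac\eta4 .
\end{equation}
A common denominator with $\cO(L+\log(|Z|/(\eta\mu_{\min})))$ bits suffices, where $\mu_{\min}=\min_e\mu(e)$.

The left-hand side of the inequality in the lemma equals $\E_{e\sim\rho}[\ln(\mu(e)/\pi(e))+G(e)]$, which is at most $\Lambda+\eta/4$. Hence we are done if $\Lambda-\Psi(\nu)\le3\eta/4$. Computing to finite precision, we can certify either this or $\Lambda-\Psi(\nu)\ge\eta/2$. In the second case we replace $\nu$ by $\nu'=(1-\alpha)\nu+\alpha\pi$, where $\alpha=\eta/(16L)$. Extending $d$ bilinearly, we have
\begin{align*}
\Psi(\nu')&=-\KL{\nu'}{\mu}+G(\nu')+L\alpha^2d(\pi-\nu,\pi-\nu)\\
&\ge(1-\alpha)\Psi(\nu)+\alpha(\Lambda-\eta/4)-2L\alpha^2\ \ge\ \Psi(\nu)+\frac{\eta^2}{128L},
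\end{align*}
where the first inequality uses convexity of KL, \eqref{eq:gibbs} and $d(\pi-\nu,\pi-\nu)\ge-2$. Since $\ln\mu_{\min}-L/2\le\Psi\le L$, there are polynomially many steps. Each step adds polynomially many bits to the common denominator of $\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
Put each test $t$ into $\cF$ independently with probability $\beta_t=\min\{1,y_t\}$. For an ordered pair $(e,e')\in Z^2$, let $\gamma(e,e')$ be the probability that no test of $\cF$ separates it. Then
\begin{equation}\label{eq:gamma}
\gamma(e,e')\le\exp\Bigl(-\sum_{t\text{ separates }e,e'}y_t\Bigr).
\end{equation}
Define the random variables
\[
M=\prod_{t\in\cF}\bigl(1+\hat c(t)\bigr),\qquad X=\sum_{(e,e')}\frac{\pi(e)\pi(e')}{\gamma(e,e')},
\]
where the sum is over the pairs that $\cF$ does not separate. In every outcome of positive probability, these pairs have $\gamma>0$, and $M\ge2^{\hat c(\cF)}$.

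We have $\E[M]=\prod_t(1+\beta_t\hat c(t))\le\exp(Y)$. Conditioning on a pair not being separated only removes factors from this product, so also $\E[MX]\le\exp(Y)$. The conditional expectations of $M+MX$, given the decisions on some of the tests, are sums of polynomially many products of rationals. Deciding the tests one by one, we find an outcome of positive probability with
\[
M+MX\le2\exp(Y).
\]
This gives (a). As $M\ge1$, it also gives $MX\le2\exp(Y)-1\le\exp(2Y)$. For $\rho$ as in (b), every pair from the support of $\rho$ appears in $X$. By Jensen's inequality and \eqref{eq:gamma},
\[
\ln X\ge\E_{e,e'\sim\rho}\Bigl[\ln\frac{\pi(e)\pi(e')}{\rho(e)\rho(e')\gamma(e,e')}\Bigr]\ge-2\KL{\rho}{\pi}+\sum_t y_t\sep_t(\rho).
\]
Combining this with $\ln M+\ln X\le2Y$ proves (b).
\end{proof}

\section{Putting Things Together}

\subsection{The worst-case cost}

\begin{theorem}\label{thm:worst}
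A deterministic polynomial-time algorithm, given an instance of \textsc{Adaptive Hitting Set} and any $r$, finds a feasible $r$-round tree $D$ with
\[
\cost^W(D)\le(48\ln N+96)\cdot\OPT_r^W .
\]
\end{theorem}
\begin{proof}
Fix a budget $B$. Let $Q$ be the convex hull of the $B$-profiles of the feasible $r$-round trees with worst-case cost at most $B$. Truncation does not change these trees. Hence, besides the constraints of Section~\ref{sec:alg}, every point of $Q$ satisfies $d_r(e,e)=1$ for each demand $e$.

We describe the routine for Lemma~\ref{lem:roc}. It first checks that its input is a fractional profile satisfying these equalities. It then runs \textsc{Follow} from the root, with $\theta=B$, with $\mu$ uniform on the items, and with $L=2\lceil\ln N\rceil+2$. Finally it checks the polynomially many instances of \eqref{P2} needed to obtain \eqref{F2} for each point mass in the cell of each leaf. If a check fails, it returns the violated inequality. Otherwise it returns the tree $D$ that it has built.

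In the latter case, each item $e$ in the cell of a leaf satisfies
\[
L\,d_r(e,e)+\frac{\cost(D,h_e)}{24B}\le\ln N+\frac L2+\frac12<L .
\]
So $e$ is not a demand, and $D$ is feasible. Taking $e=h$ gives $\cost(D,h)\le24LB$ for every $h\in\cH$. Binary search on $B$ finishes the proof.
\end{proof}

\subsection{The average-case cost}

\begin{theorem}\label{thm:avg}
Let $\ell=\lceil\log_2(N/p_{\min})\rceil+1$. A deterministic polynomial-time algorithm, given an instance of \textsc{Adaptive Hitting Set} and any $r$, finds a feasible $r$-round tree $D$ with
\[
\cost^A(D)\le\cO\bigl(\ell\cdot\min\{r,\log\ell\}\bigr)\cdot\OPT_r^A .
\]
\end{theorem}
\begin{proof}
Fix a budget $A$, and put $a=A/w(\cH)$ and $L=200\ell$. A \emph{cap} is a number $a2^k$ with $k\in\{0,\dots,\ell-1\}$. Let $\Theta$ be the set of numbers $LK/u$, where $K$ is a cap and $u\in\{1,2,4,\dots\}$ is at most $2\ell$.

\paragraph*{The polytope.}
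Let $D^*$ be an $r$-round tree, $g\in\cH$ and $0\le s<r$. The \emph{replay} $D^*[g,s]$ is the following tree on rounds $s+1,\dots,r$. Its first batch consists of all tests that $D^*$ performs on $g$ in rounds $1,\dots,s+1$. The responses show whether the hidden hypothesis shares with $g$ its node of depth $s$ in $D^*$. If it does, they also determine its node of depth $s+1$, and the replay continues from there as $D^*$ does. Otherwise the replay performs no more tests.

The vector of $D^*$ lists the numbers $b(h)=\cost(D^*,h)$ and, for all $g$, $s$ and $\theta\in\Theta$, the $\theta$-profile $(x,d,z)^{g,s,\theta}$ of $D^*[g,s]$. It has polynomial size. Let $Q$ be the convex hull of the vectors of the feasible trees with $\cost^A(D^*)\le A$. On $h$, the replay costs at most $b(g)+b(h)$. Hence every point of $Q$ satisfies
\begin{equation}\label{P4}\tag{P4}
b\ge0,\qquad\sum_h p(h)b(h)\le a,\qquad \theta\cdot z_i^{g,s,\theta}(h)\le b(g)+b(h).
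\end{equation}
For a distribution $q$ on $\cH$, let $(x,d,z)^{q,s,\theta}$ be the average of these profiles over $g\sim q$. By linearity, \eqref{P1}--\eqref{P3} for such averages are valid for $Q$. One more inequality links different replays.

\begin{lemma}\label{lem:chain}
Let $0=s_1<\dots<s_{J+1}=r$, let $\theta_1,\dots,\theta_J\in\Theta$, and let $q_1,\dots,q_J$ be distributions on $\cH$. Let $e$ be a demand, and put $q_{J+1}=h_e$ and $q_{J+2}=e$. Write $d^j$ and $z^j$ for the entries with round index $s_{j+1}$ of the profile $(x,d,z)^{q_j,s_j,\theta_j}$. Then every point of $Q$ satisfies
\begin{equation}\label{P5}\tag{P5}
\sum_{j=1}^J\Bigl(z^j(q_{j+1})+d^j(q_{j+1},q_{j+2})\Bigr)\ge1 .
\end{equation}
\end{lemma}
\begin{proof}
By averaging, it suffices to consider the vector of a feasible tree $D^*$ and point masses $q_j=g_j$. Suppose that the sum is below $1$. Then all its $z$-terms are below $1$ and all its $d$-terms vanish. We claim that for $j=1,\dots,J+1$, the items $g_j$ and $g_{j+1}$ share a cell of depth $s_j$ of $D^*$.

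This is clear for $j=1$. If it holds for some $j\le J$, then by round $s_{j+1}$ the replay $D^*[g_j,s_j]$ has performed on $g_{j+1}$ the same tests as $D^*$ has. None of them is truncated, since $z^j(g_{j+1})<1$. None of them separates $g_{j+1}$ from $g_{j+2}$, since $d^j(g_{j+1},g_{j+2})=0$. This proves the claim for $j+1$. For $j=J+1$ the claim puts the demand $e$ in the cell of a leaf of $D^*$, which contradicts feasibility.
\end{proof}

\paragraph*{The routine.}
Given a vector, we first check \eqref{P4} and that all its profiles are fractional profiles. Then we build a tree $D$ from the root down. To each node $v$ we assign the smallest cap $K(v)$ that is at least the cap of its parent, if there is one, and for which the set
\[
C_v=\{h\in\cH_v: b(h)\le K(v)\}
\]
satisfies $p(C_v)\ge p(\cH_v)/2$. Such a cap exists because $b(h)\le a/p_{\min}$. Let $q_v$ be $p$ conditioned on $C_v$.

The tree is built in \emph{phases}. A phase starts at a node $v$ of some depth $s<r$ and has an \emph{allowance} $u$. The first phase starts at the root with $u=1$. A phase proceeds as follows.
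\begin{enumerate}
\item Put $\theta=LK(v)/u$. Define $\mu$ on $E_v$ by $\mu(h)=p(h)/(2p(\cH_v))$ for hypotheses and $\mu(e)=\mu(h_e)/N$ for demands. Its total mass is at most $1$.
\item Run \textsc{Follow} from $v$ with $\mu$, $L$ and the profile $(x,d,z)^{q_v,s,\theta}$. Stop on reaching a descendant $v'$ that has depth $r$, or $K(v')>K(v)$, or $p(\cH_{v'})<2^{-u}p(\cH_v)$.
\item If $v'$ has depth less than $r$, start a new phase there. Its allowance is $1$ if $K(v')>K(v)$, and $2u$ otherwise.
\end{enumerate}
The analysis below uses polynomially many explicit instances of \eqref{P2}, \eqref{P3} and \eqref{P5}, all determined by the construction of $D$. The routine checks them and returns a violated one if there is any. Otherwise it returns $D$, and we assume this from now on.

\paragraph*{Counting phases.}
Fix a root-to-leaf path. Let its phases start at $v_1,\dots,v_J$, and let $v_{J+1}$ be its leaf. Denote the depth of $v_j$ by $s_j$. For $j\le J$, denote the parameters of phase $j$ by $K_j,u_j,\theta_j,\mu_j$ and $q_j=q_{v_j}$. Put $I_j=\log_2(p(\cH_{v_j})/p(\cH_{v_{j+1}}))$, so that $\sum_jI_j\le\ell$.

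At most $\ell$ phases have allowance $1$, one for each cap. Every other phase $j$ has $u_j=2u_{j-1}<2I_{j-1}$. Hence
\begin{equation}\label{eq:count}
u_j\le2\ell\qquad\text{and}\qquad J\le\sum_{j=1}^Ju_j\le3\ell .
\end{equation}
In particular $\theta_j\in\Theta$, and at most $R=\min\{r,\log_2\ell+2\}$ phases of the path share a cap. We use the notation $d^j,z^j$ of Lemma~\ref{lem:chain}.

\begin{lemma}\label{lem:phase}
The batches of phase $j$ on this path cost at most $120LK_j$. Moreover, every distribution $\rho$ on $E_{v_{j+1}}$ satisfies
\[
L\,z^j(\rho)\le2\KL{\rho}{\mu_j}+16u_j\qquad\text{and}\qquad L\,d^j(\rho,\rho)\le2\KL{\rho}{\mu_j}+9u_j .
\]
\end{lemma}
\begin{proof}
Let $v$ be the parent of $v_{j+1}$. Abbreviate $\Delta(\rho)=\Delta_{s_{j+1}}(\rho,\nu_v)$, computed in the profile of phase $j$. The phase did not stop at $v$, so $K(v)=K_j$ and $p(\cH_v)\ge2^{-u_j}p(\cH_{v_j})$. Consequently
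\[
\KL{q_v}{\mu_j}=\ln\frac{2p(\cH_{v_j})}{p(C_v)}\le(u_j+2)\ln2\le3u_j .
\]
Both $q_j$ and $q_v$ are supported on hypotheses with $b\le K_j$. So \eqref{P4} gives $L\,z^j(q_v)\le2LK_j/\theta_j=2u_j$. Let $\sigma$ be the cost of the phase on our path. Applying \eqref{F1} to $q_v$, we get
\[
L\,\Delta(q_v)+\frac{\sigma}{24\theta_j}\le3u_j+u_j+1\le5u_j .
\]
By \eqref{P3} with $\rho=\rho'=q_v$ we have $\Delta(q_v)\ge0$. Hence $\sigma\le120u_j\theta_j=120LK_j$.

Now let $\rho$ be supported on $E_{v_{j+1}}\subseteq E_v$. By \eqref{P3}, the bounds above, and \eqref{F1} for $\rho$,
\[
L\,z^j(\rho)\le L\,z^j(q_v)+L\,\Delta(q_v)+L\,\Delta(\rho)\le7u_j+\KL{\rho}{\mu_j}+\tfrac L2z^j(\rho)+1 .
\]
Rearranging gives the bound on $z^j$. Substituting that bound into \eqref{F2} gives the bound on $d^j$.
\end{proof}

As with Theorem~\ref{thm:follow}, the routine checks the inequalities behind this lemma only for the distributions $\rho$ to which we now apply it.

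\paragraph*{Feasibility.}
Suppose that the cell of the leaf $v_{J+1}$ contains a demand $e$, and put $q_{J+1}=h_e$ and $q_{J+2}=e$. For each $j\le J$, both $q_{j+1}$ and $q_{j+2}$ are supported on $E_{v_{j+1}}$. Let
\[
k_j=\max\bigl\{\KL{q_{j+1}}{\mu_j},\KL{q_{j+2}}{\mu_j}\bigr\}.
\]
For $j\le J-2$, the same calculation as for $q_v$ gives $k_j\le I_j+I_{j+1}+2$. For the last two values of $j$ we use $k_j\le\ln(2N/p_{\min})\le\ell$. By \eqref{eq:count}, $\sum_jk_j\le2\ell+2J+2\ell\le10\ell$.

Let $\rho_j=(q_{j+1}+q_{j+2})/2$. Then $\KL{\rho_j}{\mu_j}\le k_j$ by convexity. Also $d^j(q_{j+1},q_{j+2})\le2d^j(\rho_j,\rho_j)$, because $d^j$ is symmetric and non-negative. Applying Lemma~\ref{lem:phase} to $q_{j+1}$ and $\rho_j$, we obtain
\[
L\sum_{j=1}^J\Bigl(z^j(q_{j+1})+d^j(q_{j+1},q_{j+2})\Bigr)\le\sum_{j=1}^J(6k_j+34u_j)\le162\ell<L .
\]
This contradicts \eqref{P5}. Thus $D$ is feasible.

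\paragraph*{Cost.}
Let $K(h)$ be the cap of the leaf of $h$. The distinct caps on the path of $h$ sum to at most $2K(h)$, and each is used in at most $R$ phases. By Lemma~\ref{lem:phase},
\begin{equation}\label{eq:pointwise}
\cost(D,h)\le240LR\cdot K(h).
\end{equation}
Fix a cap $K$, and consider the topmost nodes $v$ with $K(v)>K$. Their candidate sets partition $\{h:K(h)>K\}$. At each of them the cap $K$ was rejected, so hypotheses with $b(h)>K$ carry more than half of the weight of $\cH_v$. Hence $\Pr_{h\sim p}[K(h)>K]\le2\Pr_{h\sim p}[b(h)>K]$, and
\[
\E_{h\sim p}[K(h)]=a+\sum_{\text{caps }K}K\Pr_{h\sim p}[K(h)>K]\le a+4\,\E_{h\sim p}[b(h)]\le5a .
\]
With \eqref{eq:pointwise} this gives $\cost^A(D)\le1200LR\cdot A$. Lemma~\ref{lem:roc} and binary search on $A$ complete the proof of Theorem~\ref{thm:avg}.
\end{proof}

The two criteria can also be combined. Suppose that one feasible $r$-round tree has $\cost^A\le A$ and $\cost^W\le B$, where we may assume $a\le B$. Restrict $Q$ to such trees and also check $b\le B$. Then no node receives a cap above $2B$. By \eqref{eq:pointwise}, the output meets both budgets within a factor $\cO(\ell\log\ell)$.

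\begin{corollary}\label{cor:odt}
The $r$-round \textsc{Optimal Decision Tree} problem, with $r$ in the input, has deterministic polynomial-time approximation algorithms with the following ratios:
\begin{enumerate}
\item $96(\ln n+1)$ for the worst-case cost;
\item $\cO(\log n\log\log n)$ for the average-case cost, if $1/p_{\min}\le n^{\cO(1)}$ or $\max_tc(t)\le n^{\cO(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $N\le n^2$, only the case of bounded costs and arbitrary weights needs an argument. Let $C=\max_tc(t)$, and take an optimal tree. At a node with $k$ children, at most $k-1$ tests of the batch suffice to produce the same children. We may therefore assume that the whole tree has at most $n-1$ tests, so that every hypothesis pays at most $nC$.

Apply Theorem~\ref{thm:avg} with the weights $w'(h)=n^2C\cdot w(h)+w(\cH)$. Their minimum probability is at least $1/(2n^2C)$. As $\OPT_r^A\ge w(\cH)$, the optimum for $w'$ is at most $2n^2C\cdot\OPT_r^A$. The cost of any tree under $w'$ is at least $n^2C$ times its cost under $w$. So we lose only a factor of $2$.
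\end{proof}

The ratios of Theorems~\ref{thm:worst} and~\ref{thm:avg} also apply when only some function of the hidden hypothesis has to be evaluated. It suffices to keep the demands for the pairs on which the function differs.

\section{Application: Adaptive Set Cover}

In \textsc{Adaptive Set Cover}, introduced in~\cite{Szy}, we are given a family $\cS$ of subsets of a universe $\cU$, with costs, and $k$ distinct weighted \emph{realizations} $X\subseteq\cU$. One realization $X^*$ is hidden. Buying $S\in\cS$ reveals and covers $S\cap X^*$. The strategy has to identify $X^*$ and cover it. The algorithm of~\cite{Szy} first identifies and then covers. Under a limit on rounds this would take an extra round, so we treat both tasks together.

\begin{theorem}\label{thm:asc}
Let $\kappa\ge1$ bound the size of the realizations. With $r$ in the input, $r$-round \textsc{Adaptive Set Cover} has an $\cO(\log(2k\kappa))$-approximation for the worst-case cost. It has an $\cO(\lambda\log\lambda)$-approximation for the average-case cost, where $\lambda=2+\log_2(\kappa/p_{\min})$.
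\end{theorem}
\begin{proof}
Use the realizations as hypotheses and the sets as tests, where the response of $S$ under $X$ is $S\cap X$. Take the demands of ODT, and add the demand $(X,\{S\in\cS:u\in S\})$ for every realization $X$ and every $u\in X$. A tree is feasible for these demands exactly when it identifies and covers each realization. We have $N\le k^2+k\kappa$ and $k\le1/p_{\min}$, so Theorems~\ref{thm:worst} and~\ref{thm:avg} give the stated ratios.
\end{proof}

\section{Conclusions}

A hard limit on the number of rounds can raise the optimal cost of a decision tree by a polynomial factor, yet it barely affects the approximation ratio that can be guaranteed. The logarithm in our bounds is necessary for every $r$. This follows from the standard reduction from \textsc{Set Cover} (compare~\cite{LN,CPR}), which we include because it also settles a question from~\cite{Szy}. That question asks whether \textsc{Adaptive Set Cover} has a ratio logarithmic in $\kappa$ alone.

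\begin{theorem}
Let $\epsilon>0$. For every $r\ge1$, and also without a limit on rounds, it is NP-hard to approximate ODT within $(1-\epsilon)\ln n$, and \textsc{Adaptive Set Cover} with $\kappa=1$ within $(1-\epsilon)\ln k$. This holds for both criteria, with unit costs and polynomially bounded weights.
\end{theorem}
\begin{proof}
Take a unit-cost \textsc{Set Cover} instance $(\cU,\cS)$. Let the realizations be $\emptyset$, with weight $|\cU|^2$, and all singletons, with weight $1$. View the result either as an instance of \textsc{Adaptive Set Cover} or as an instance of ODT. In both views, the sets on the path of $\emptyset$ must cover $\cU$, since $\emptyset$ has to be distinguished from each singleton. Conversely, any cover of $\cU$, run as a single batch, identifies and covers every realization.

An $\alpha$-approximate tree therefore yields a cover within $\alpha$ of the optimum for the worst-case cost, and within $\alpha(1+1/|\cU|)$ for the average-case cost. Approximating \textsc{Set Cover} within $(1-\epsilon')\ln|\cU|$ is NP-hard for every $\epsilon'>0$~\cite{DS}, and the claim follows.
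\end{proof}

Two gaps remain for the average-case cost. First, we do not know whether the factor $\log\log n$ is needed. In our proof it comes only from doubling the allowance within one cap. Second, when both the weights and the costs are unrestricted, our ratio depends on $p_{\min}$. We leave open whether a ratio polylogarithmic in $n$ is possible for all $r$ in that case.

\end{document}
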